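# The Output Sensitivity of Hinge-Loss SGD – How Much Smoothness Does Private Blind Averaging Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In blind model averaging, each of $w$ users runs $M$ steps of SGD on $n$ records, and only a noisy average of the models is released. For a smooth loss with regularization $\Lambda$ and a capped learning rate, noise of order $1/(\Lambda nw)$ gives differential privacy. Kirschte et al. use this bound for privacy, but prove convergence for a different learner, the hinge-loss SVM. We study how far the bound extends, for data in the unit ball and SGD without an active projection.

First, for cyclic hinge-loss SGD with rate $1/(\Lambda m)$, the bound holds if $\Lambda\ge1$ or the data are one-dimensional. For every $\Lambda<1$, it fails in the plane. Second, in three or more dimensions the necessary and sufficient noise is $\Theta\big((1/n+1/\sqrt M)/(\Lambda w)\big)$. This holds for cyclic, shuffled and independent sampling, and for last and averaged iterates. It assumes fixed privacy parameters, the usual rates of order $1/(\Lambda m)$, a value of $\Lambda$ between $1/n$ and a small constant, and at least a large constant number of epochs. In this range, the smooth noise level requires $\Omega(n^2)$ local steps. The earlier lower bound of this order uses another loss and a dimension that grows with training time. Third, for small $\Lambda\ge1/n$, we determine up to constants the sensitivity of cyclic SGD with the uncapped rate for every Huber parameter $h\le1/2$.

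## I. Introduction

Blind model averaging (BlindAvg), studied by Kirschte, Meiser, Ardalan and Mohammadi [1], trains a classifier with one message per user. Each user trains locally and adds Gaussian noise, and a secure summation reveals the average. The noise must cover the *output sensitivity*, the largest change that one record can cause in a local model. If this is $O(1/(\Lambda n))$, the average needs only the noise that a trusted curator would add to a central model.

The two main guarantees of [1] concern different learners. Privacy is proved for the Huber-loss SVM and for softmax regression, through a bound of Wu et al. [2] that requires smoothness. Convergence to the central model is proved for hinge-loss SGD with weighted averaging and sufficiently large $\Lambda$.

The natural improvement would drop smoothness from the privacy guarantee, and there are reasons to expect that this is possible. The exact hinge-loss SVM has sensitivity $O(1/(\Lambda n))$ [7], [8]. Moreover, the standard unstable example for non-smooth SGD [4] moves in a fresh orthogonal direction at each step, while an SVM has at most $n$ gradient directions.

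**Our Work.** We show that this improvement is impossible in general, and we determine the loss. Section II-A describes low-dimensional datasets on which hinge-loss SGD attains the general upper bound for non-smooth losses. Section II-B describes how much smoothing removes the effect.

## II. Problem Statements & Contributions

### A. Does Hinge-Loss SGD Inherit the Sensitivity of the SVM?

Write a labeled record as $z=yx\in\mathbb R^p$ with $\|z\|\le1$. If step $m$ draws the record $z_{(m)}$, SGD computes

$$f_0=0,\qquad f_m=\lambda_mf_{m-1}+\tau_m\,\alpha_h(\langle f_{m-1},z_{(m)}\rangle)\,z_{(m)},\qquad \lambda_m=1-\Lambda\tau_m. \tag{1}$$

The hinge loss has $\alpha_0(t)=\mathbf 1[t<1]$. The Huber loss has $\alpha_h(t)=(1+h-t)/(2h)$, clipped to $[0,1]$. A drawn record *updates* if its coefficient is $1$ and is *skipped* if its coefficient is $0$.

The *basic learner* makes $E$ cyclic passes with $\tau_m=1/(\Lambda m)$ and outputs $f_M$, where $M=En$. This is the binary SVM algorithm of [1] without its rate cap and projection. For $h=0$, it is cyclic Pegasos [9].

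As an example, take $h=0$, $\Lambda=1/8$, one pass and even $n$. Put $(\frac12,0)$ at the odd positions and $(\frac12,1/\sqrt{8n})$ at the even positions, and then replace the first record.

- With first record $(\frac38,0)$, exactly the odd steps update. The second model coordinate ends at $0$.
- With first record $(\frac58,0)$, the updates occur at steps $1,4,6,8,\dots$. The second coordinate ends near $\sqrt{2/n}$.

The exact SVMs differ by at most $16/n$. For SGD, however, one record decides which half of the remaining data is used.

**Problem Statement 1.** When does this effect occur? Do more epochs, random sampling or iterate averaging remove it?

**Our Contribution 1.**

**(C1.1)** *Where does the smooth bound stop?* The basic hinge learner has sensitivity at most $4/(\Lambda n)$ if $\Lambda\ge1$ or $p=1$. For every $\Lambda<1$, there are planar datasets on which it is $\Omega_\Lambda(1/\sqrt M)$ (Theorem 2).

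**(C1.2)** *Does the effect survive the usual variants of SGD?* Yes, for small $\Lambda$ and sufficiently long training. One construction in $\mathbb R^3$ covers four sampling orders, last and averaged iterates, and a class of learning rates that contains both rates of [1] (Theorem 3).

**(C1.3)** *Can better privacy accounting help?* Only by a constant factor, because the construction separates the output distributions. Under the same assumptions, we obtain the necessary and sufficient noise (Corollary 4).

### B. How Much Smoothing Is Needed?

**Problem Statement 2.** The analysis in [1] combines the Huber loss with a cap on the learning rate, and the cap tends to zero with $h$. What is the sensitivity without the cap?

**Our Contribution 2.** For $1/n\le\Lambda\le1/4000$, $h\le1/2$ and $p\ge3$, the basic learner has sensitivity $O(1/(\Lambda n))$ exactly when $E=\Omega(\min\{n,(\Lambda h)^{-1/2}\})$ (Theorem 5).

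## III. Preliminaries

### A. Differential Privacy

Two datasets are *neighbors* if they differ at one position. The sensitivity $s$ of a deterministic learner is the supremum of the distance between its outputs on neighbors. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$$
for all neighbors $D,D'$ and all events $S$. For $\varepsilon,\delta>0$, Gaussian noise with standard deviation $O_{\varepsilon,\delta}(s)$ per coordinate achieves this.

### B. Variants of SGD

**Schedules.** For $\Lambda\ge0$, call positive learning rates *standard* if $\tau_m$ is nonincreasing, $m\tau_m$ is nondecreasing, and
$$\Lambda\tau_1\le1,\qquad \Lambda m\tau_m\le2,\qquad 1/\tau_m-1/\tau_{m-1}\le\Lambda .$$
The last condition says that $\lambda_m\tau_{m-1}\le\tau_m$. Examples are:

- the rate $1/(\Lambda m)$;
- the capped rate $\min\{1/\beta,1/(\Lambda m)\}$, used for privacy in [1];
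- the rate $2/(\Lambda(m+1))$ of [10], used for convergence in [1];
- any constant rate when $\Lambda=0$.

We write $\tau=\tau_M$.

**Orders.** We allow four orders: cyclic, uniformly shuffled once, uniformly reshuffled in each epoch, and independent uniform draws.

**Outputs.** We allow any output $\bar f=\sum_{m=0}^M\pi_mf_m$ with $0\le\pi_0\le\dots\le\pi_M$ and $\sum_m\pi_m=1$. This includes the last iterate, suffix averages and the weighted average of [10].

For $\Lambda>0$, all iterates satisfy $\|f_m\|\le1/\Lambda$, so projection onto a ball of radius $R\ge1/\Lambda$ never acts. For inputs of norm at most $c$, read $\Lambda/c^2$ for $\Lambda$ and rescale the model.

## IV. Related Work

**Upper Bounds.** The bound of Wu et al. [2] builds on the nonexpansiveness of smooth gradient steps [3]. Bassily, Feldman, Guzmán and Talwar [4], and Lei and Ying [5], treat non-smooth losses. At a constant rate, the resulting bound is $O(\tau(\sqrt M+M/n))$. Wang et al. [6] use such bounds for private SGD, with $O(n^2)$ steps for the hinge loss. Our Lemma 1 is a routine adaptation of these arguments. The new results are the lower bounds.

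**Lower Bounds.** The closest work is [4], which proves a matching lower bound for general convex losses.

| Lower bound $\Omega(\tau(\sqrt M+M/n))$ | Loss | Dimension | Rate | Regularizer |
|---|---|---|---|---|
| Bassily et al. [4] | maximum of many affine functions | order $\min\{M,\tau^{-2}\}$ | constant | none |
| Theorem 3 | hinge | 3 | standard | none or small $\Lambda$ |

We take from [4] the plan of letting one record activate a part of the loss that is otherwise idle. There, $M$ orthogonal steps add up to length $\sqrt M$. Here, a constant fraction of the steps share a component of size $1/\sqrt M$. Slow drift of this kind is also the classical reason why Novikoff's perceptron bound [15] is tight. The task is to make one record switch the drift on and off, whatever happened early in training.

Ahn et al. [13] study instability caused by inexact gradients or initialization. Shin and Park [14] study the stability of SGD under rounding.

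**Linear Prediction.** Linear structure is known to remove other costs of non-smoothness. Amir, Livni and Srebro [11] show this for the generalization of gradient descent. Bassily, Guzmán and Menart [12] show it for private optimization, by smoothing the loss. Theorem 3 shows that linear structure does not improve the sensitivity of SGD itself.

## V. Our Contribution 1: The Sensitivity of Hinge-Loss SGD

All proofs are in the appendix. We begin with the upper bound.

**Lemma 1.** *Run (1) on two neighbors with the same standard schedule and the same indices. Let $N_m$ count the draws of the differing record up to step $m$, and let $k_m$ count the steps $j\le m$ with $\tau_j>4h\lambda_j$. Then*
$$\|f_m-f'_m\|\le\tau_m\big(\sqrt{k_m}+2N_m\big).$$

The example of Section II extends to any number of epochs and every $\Lambda<1$.

**Theorem 2 (Boundary of the smooth bound).** *Consider the basic learner with $h=0$.*

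*(a) If $\Lambda\ge1$ or $p=1$, then $s\le4/(\Lambda n)$.*

*(b) For every $\Lambda\in(0,1)$, there is an integer $L$ such that $s\ge1/(3L\sqrt{\Lambda M})$ whenever $p\ge2$ and $n\ge2L$ is a multiple of $L$.*

Part (b) relies on the order of the records. Our main result does not.

**Theorem 3 (Separation in three dimensions).** *For every $\xi\in(0,1/2)$, there are constants $c,\Lambda_0,C>0$ with the following property. Take $h=0$ and any schedule, order and output from Section III-B. Suppose that*
$$0\le\Lambda\le\Lambda_0,\qquad n\ge C,\qquad M\ge Cn,\qquad C\le\tau M\le2n. \tag{2}$$
*Then there are neighbors $D,D'$ in $\mathbb R^3$ and a number $g\ge c\,\tau(\sqrt M+M/n)$ such that*
$$\Pr\nolimits_D[\bar f_3\le g]\ge1-\xi,\qquad \Pr\nolimits_{D'}[\bar f_3\ge2g]\ge1-\xi .$$

Each coordinate of the construction has one job.

1. The first keeps two kinds of records, called *oscillators*, close to margin $1$.
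2. The oscillators push the second in opposite directions. Each overshoots and thereby activates the other. Their lengths differ slightly, so the oscillation dies out on $D$. On $D'$, one record keeps restarting it.
3. The third counts oscillator updates. Its effect on their margins is too small to stop them.

**Corollary 4 (Noise of BlindAvg).** *Fix $\varepsilon>0$ and $\delta\in(0,1)$. Let $p\ge3$, and assume the hypotheses of Theorem 3 with $\xi=(1-\delta)/(2+2e^\varepsilon)$. The least standard deviation of isotropic Gaussian noise that makes the average of $w$ local outputs $(\varepsilon,\delta)$-DP is*
$$\Theta_{\varepsilon,\delta}\left(\frac{\tau}{w}\Big(\sqrt M+\frac Mn\Big)\right).$$

The three decaying rates of Section III-B satisfy $1/\Lambda\le\tau M\le2/\Lambda$, provided that $M\ge\beta/\Lambda$ for the capped rate. Hence, for $1/n\le\Lambda\le\min\{\Lambda_0,1/C\}$ and $M\ge Cn$, the noise is
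$$\Theta_{\varepsilon,\delta}\left(\frac1{\Lambda nw}\Big(1+\frac n{\sqrt M}\Big)\right).$$
A large constant number of epochs therefore costs a factor $\sqrt n$ over the smooth learners of [1]. Removing this factor takes $\Omega(n)$ epochs, regardless of the number of users.

## VI. Our Contribution 2: From the Hinge Loss to the Huber Loss

**Theorem 5.** *Let $p\ge3$, $0\le h\le1/2$ and $1/n\le\Lambda\le1/4000$. The basic learner has sensitivity*
$$s=\Theta\left(\frac1{\Lambda n}+\frac{\sqrt{\min\{M,\,1/(\Lambda h)\}}}{\Lambda M}\right),$$
*with absolute constants and the convention $1/0=\infty$.*

While the learning rate is much larger than $h$, SGD can jump over the smoothed part of the loss. This lasts for order $1/(\Lambda h)$ steps. In our construction, the resulting difference afterwards decays no faster than the regularizer forces it to.

## VII. Limitations & Discussion

**Relation to [1].** Our results do not contradict the theorems of [1]. That paper claims privacy only for smooth learners with a capped rate. Its convergence theorem takes $\Lambda$ large, whereas our lower bounds need $\Lambda<1$. We show that its smoothness requirement cannot simply be removed.

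**Scope.** The lower bounds concern worst-case data, batch size one, no forced intercept feature and no active projection. The constants are not optimized, and we draw no conclusion about the experiments in [1]. Other algorithms avoid the loss, for example by solving the SVM exactly or by smoothing.

**Open Questions.** We do not know whether Theorem 3 extends to every $\Lambda<1$, to random minibatches, or to randomized learning rates.

## References

[1] M. Kirschte, S. Meiser, S. Ardalan, E. Mohammadi. Private blind model averaging – distributed, non-interactive, and convergent. arXiv:2211.02003.

[2] X. Wu, F. Li, A. Kumar, K. Chaudhuri, S. Jha, J. Naughton. Bolt-on differential privacy for scalable stochastic gradient descent-based analytics. SIGMOD, 2017.

[3] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[4] R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.

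[5] Y. Lei, Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML, 2020.

[6] P. Wang, Y. Lei, Y. Ying, H. Zhang. Differentially private SGD with non-smooth losses. Applied and Computational Harmonic Analysis, 2022.

[7] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[8] B. Rubinstein, P. Bartlett, L. Huang, N. Taft. Learning in a large function space: Privacy-preserving mechanisms for SVM learning. Journal of Privacy and Confidentiality, 2012.

[9] S. Shalev-Shwartz, Y. Singer, N. Srebro, A. Cotter. Pegasos: Primal estimated sub-gradient solver for SVM. Mathematical Programming, 2011.

[10] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

[11] I. Amir, R. Livni, N. Srebro. Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization. NeurIPS, 2022.

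[12] R. Bassily, C. Guzmán, M. Menart. Differentially private stochastic optimization: New results in convex and non-convex settings. NeurIPS, 2021.

[13] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, G. Shamir. Reproducibility in optimization: Theoretical framework and limits. NeurIPS, 2022.

[14] J. Shin, S. Park. Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934.

[15] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

## Appendix: Proofs

### A. Proof of Lemma 1 (Upper Bound)

Let $\Delta_m=f_m-f'_m$. Suppose that step $m$ draws a shared record $z$, and let $d\in[-1,1]$ be the difference of its two coefficients. The function $\alpha_h$ is nonincreasing, and it is $1/(2h)$-Lipschitz when $h>0$. Thus $d\langle\Delta_{m-1},z\rangle\le-2hd^2$, and
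$$\|\Delta_m\|^2\le\lambda_m^2\|\Delta_{m-1}\|^2+\tau_md^2(\tau_m-4h\lambda_m)\le\lambda_m^2\|\Delta_{m-1}\|^2+\tau_m^2(k_m-k_{m-1}).$$
At a draw of the differing record, $\|\Delta_m\|\le\lambda_m\|\Delta_{m-1}\|+2\tau_m$. The claim follows by induction, using $\lambda_m\tau_{m-1}\le\tau_m$ and $\sqrt{(\sqrt k+b)^2+1}\le\sqrt{k+1}+b$ for $b\ge0$. ∎

### B. Proof of Theorem 2 (Boundary of the Smooth Bound)

For the basic hinge learner, $S_m=\Lambda mf_m$ is the sum of the records that have updated. Step $1$ always updates. For $m\ge1$, step $m+1$ updates exactly when $\langle S_m,z\rangle<\Lambda m$.

**(a)** If $\Lambda\ge1$, a skip at step $m+1$ requires $\|S_m\|\ge m$, which rules out an earlier skip. Each run thus skips at most once, and $\|S_M-S'_M\|\le2E+2$.

If $p=1$, a shared record changes $S-S'$ by at most $1$, in the direction opposite to its sign. The new absolute value is at most $\max\{|S-S'|,1\}$. Hence $|S_M-S'_M|\le2E+1$. In both cases, divide by $\Lambda En$.

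**(b)** Choose $L\ge2$ so that $a=\sqrt{\Lambda L/(L-1)}$ satisfies $a(1+\frac1{2L})\le1$. Put $\zeta=a/\sqrt{2M}$. Positions congruent to $2$ modulo $L$ hold $(a,\zeta)$, and the others hold $(a,0)$. Replace the first record by
$$\big(a(1-\tfrac1{2EL}),0\big)\ \text{ in }D,\qquad \big(a(1+\tfrac1{2L}),0\big)\ \text{ in }D'.$$
All records have norm at most $1$.

Let $X_m=L(aS_{m,1}-\Lambda m)/a^2$. An update by a shared record adds $1$ to $X$, and a skip subtracts $L-1$. The record $(a,0)$ updates exactly when $X<0$. The record $(a,\zeta)$ updates exactly when $X+L\zeta S_{m,2}/a^2<0$.

On $D$, an update by the first record adds $1-\frac1{2E}$. In epoch $i$, put $\phi=i/(2E)\in(0,\frac12]$. Inductively, $X=1-\phi$ after each step congruent to $1$. The next record is skipped, and the following $L-2$ records update, which gives $X=-\phi$. The next step congruent to $1$ then updates. This also holds if it draws the first record, whose margin is smaller than that of $(a,0)$. So $(a,\zeta)$ never updates, and $S_{M,2}=0$.

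On $D'$, we have $X_1=\frac32$, step $2$ is skipped, and $X_L=\frac12$. From then on, every step congruent to $1$ is skipped. This also holds for the first record, whose margin is larger than that of $(a,0)$. The next $L-1$ steps all update and return $X$ to $\frac12$, because they see $X\le-\frac12$ and $L\zeta S'_{m,2}/a^2<\zeta^2M/a^2=\frac12$.

Thus $S'_{M,2}=\zeta(M/L-1)\ge\zeta M/(2L)$. Divide by $\Lambda M$ and use $a\ge\sqrt\Lambda$. ∎

### C. Proof of Theorem 3 (Separation in Three Dimensions)

Put $\Pi_{k,m}=\prod_{k<i\le m}\lambda_i$ and $q_{j,m}=\tau_j\Pi_{j,m}$. Thus $q_{j,m}$ is the weight of step $j$ in $f_m$. A standard schedule satisfies
$$0\le q_{1,m}\le\dots\le q_{m,m}=\tau_m,\qquad \tau\le\tau_m\le\tau M/m. \tag{3}$$
Since $\lambda_i\ge1-2/i$, for large $M$ we also have
$$\Pi_{k,m}\ge\frac{k(k-1)}{m(m-1)}\ge\frac1{20}\qquad(M/4-1\le k\le m\le M). \tag{4}$$
Monotonicity of the output weights gives
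$$\sum_{m\ge1}\frac{\pi_m}{\sqrt m}\le\frac2{\sqrt M},\qquad \sum_{m\ge M/2}\pi_m\ge\frac12. \tag{5}$$

#### 1) The datasets

We will choose a small constant $a\le1/20$, set $\Lambda_0=a^2/100$, and then take $C$ large. By (2), $\tau\le2/C$. Let
$$\theta=\frac\tau{100},\qquad \omega=\frac1{100n},\qquad \zeta=\frac1{10\sqrt M}.$$
A *group* consists of eight records, which we count as eight types:

- five *anchors* $(a,0,0)$;
- one *brake* $(-4a,0,0)$;
- the *oscillators* $z_+=\big((1+\theta)a,\frac{1+\omega}2,\zeta\big)$ and $z_-=\big((1+\theta)a,-\frac12,\zeta\big)$.

Both datasets consist of one special position, $\lfloor(n-1)/8\rfloor$ consecutive groups, and zero records as padding. The special record is $0$ in $D$ and $(0,\frac14,0)$ in $D'$.

Write $x_m=af_{m,1}-1$, $u_m=f_{m,2}$ and $v_m=f_{m,3}$. Then $x_0=-1$ and
$$x_m=\Pi_{k,m}x_k+\sum_{k<j\le m}q_{j,m}\chi_j, \tag{6}$$
where $\chi_j=az_{(j),1}-\Lambda$ for an update and $\chi_j=-\Lambda$ for a skip. In particular, $-5a^2\le\chi_j\le2a^2$.

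The margins of $z_+$ and $z_-$ at $f_m$ are $1+y_m+\frac{1+\omega}2u_m$ and $1+y_m-\frac12u_m$, where $y_m=\theta+(1+\theta)x_m+\zeta v_m$. By (3), $0\le v_m\le\zeta\tau M$. Therefore
$$\frac\tau{100}-2|x_m|\le y_m\le\frac\tau{50}+2|x_m|. \tag{7}$$

#### 2) Properties of the order

Let $d_m$ be the least $d\ge1$ such that, for all $0\le k<m$, the count of each type in steps $(k,m]$ is within $(m-k)/1000+d$ of $(m-k)/8$.

Call $n$ consecutive steps a *marked window* if the special position is drawn exactly once in them, with at least $n/4$ steps of the window on each side.

**Lemma 6.** *For each of the four orders:*

*(a) There is an absolute constant $C_0$ with $\mathbb E d_m\le C_0$. This also holds conditionally on step $m+1$ drawing the special position.*

*(b) For large $C$, with probability at least $1-\xi/2$, the interval $(M/4,M/2]$ contains at least $M/(40n)$ disjoint marked windows.*

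*Proof.* (a) In the cyclic order, a count in $l$ steps is within $l/n+O(1)$ of $l/8$. In the random orders, the same holds for its mean.

By Hoeffding's inequality [16], a count in $l$ draws, with or without replacement, deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/l}$. In a shuffled order, an interval consists of complete epochs, whose counts are fixed, and at most two partial epochs. So for large $n$, a deviation from $l/8$ above $l/1000+t$ has probability $O(e^{-c'(l+t)})$, with $c'>0$ absolute. Summing over types and over $l$ gives an exponential tail for $d_m$.

The conditioning has no effect on independent draws. In a shuffle, it fixes one position and leaves the others uniformly permuted, so the same estimate applies.

(b) In the cyclic and once-shuffled orders, special draws are exactly $n$ steps apart, and we center windows on them. In the other two orders, each epoch is marked independently with probability at least $1/6$. The interval contains at least $M/(4n)-2$ epochs, so Chebyshev's inequality gives the claim. ∎

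#### 3) The first two coordinates stay confined

**Lemma 7.** *On both datasets, for every index sequence and every $m\ge10/(a^2\tau)$,*
$$|x_m|\le14a^2\tau_md_m,\qquad |u_m|\le5\tau_md_m.$$

*Proof.* For an interval $(k,m]$, put $W=\sum_{k<j\le m}q_{j,m}$ and $e=W/1000+\tau_md_m$. By (3), the weights are a nonnegative combination of indicators of suffixes of the interval, with total coefficient at most $\tau_m$. So each type has total weight within $e$ of $W/8$. The special record has total weight at most $8e$.

*Upper bound on $x_m$.* Let $k\le m$ be the last step with $x_{k-1}<0$. Then $\Pi_{k,m}x_k\le2a^2\tau_m$. In $(k,m]$, anchors are skipped and brakes update. The sum in (6) is therefore at most
$$a^2\big[3(W/8+e)-4(W/8-e)\big]\le7a^2\tau_md_m.$$

*Lower bound on $x_m$.* Let $k\le m$ be the last step with $x_{k-1}\ge0$, or let $k=0$ if there is none. In $(k,m]$, anchors update. The sum in (6) is therefore at least
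$$a^2\big[5(W/8-e)-4(W/8+e)\big]-\Lambda W\ge a^2W/10-9a^2\tau_md_m.$$
If $k\ge1$, then $\Pi_{k,m}x_k\ge-5a^2\tau_m$. If $k=0$, then $W\ge m\tau\Pi_{0,m}$, so $a^2W/10$ cancels the initial term $-\Pi_{0,m}$. This proves the bound on $|x_m|$.

*Bound on $u_m$.* Let $k\le m$ be the last step with $u_{k-1}\le2|y_{k-1}|$. It exists because $u_0=0$. In $(k,m]$, the record $z_-$ updates and $z_+$ is skipped. These steps contribute at most
$$-\tfrac12(W/8-e)+2e\le-W/20+3\tau_md_m$$
to $u_m$. The earlier steps contribute $\Pi_{k,m}u_k\le2\Pi_{k-1,m}|y_{k-1}|+\tau_m$. By (6),
$$\Pi_{k-1,m}|x_{k-1}|\le|x_m|+5a^2(W+\tau_m).$$
Together with (7) and $a\le1/20$, this gives
$$u_m\le\frac\tau{25}+4|x_m|+20a^2(W+\tau_m)+\tau_m-\frac W{20}+3\tau_md_m\le5\tau_md_m.$$
For $-u_m$, use the last step with $u_{k-1}\ge-2|y_{k-1}|$ and exchange the two oscillators. ∎

#### 4) The phase

Put $U_m=2u_m/\tau_m$. Let $A_m^+$, $A_m^-$ and $A_m^*$ indicate an update at step $m$ by $z_+$, by $z_-$ and by the nonzero special record. For $m\ge2$,
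$$U_m=\rho_mU_{m-1}+(1+\omega)A_m^+-A_m^-+\tfrac12A_m^*,\qquad \rho_m=\frac{\lambda_m\tau_{m-1}}{\tau_m}\in\Big[1-\frac2m,1\Big].$$
Define the *phase* $\phi_m=U_m-\sum_{j\le m}(A_j^+-A_j^-)$. It agrees with $U_m$ modulo $1$. Whenever Lemma 7 applies at time $m-1$, we have $|U_{m-1}|\le10d_{m-1}$, and hence
$$\phi_m-\phi_{m-1}=\omega A_m^++\tfrac12A_m^*+r_m,\qquad |r_m|\le\frac{20d_{m-1}}m. \tag{8}$$

**Lemma 8.** *There is $c_1>0$, depending only on $\xi$, such that the following holds for all sufficiently small $a$ and then sufficiently large $C$. On $D'$, with probability at least $1-\xi$, oscillators update at least $c_1M$ times in $(M/4,M/2]$.*

*Proof.* Give a marked window $I$ with special draw at step $t$ the cost $d_{t-1}+\frac1n\sum_{m\in I}d_{m-1}$. By Lemma 6(a), the total cost of disjoint marked windows has expectation at most $3C_0M/n$. By Markov's inequality and Lemma 6(b), with probability at least $1-\xi$, the interval $(M/4,M/2]$ contains at least $M/(80n)$ disjoint marked windows of cost at most $K=\lceil480C_0/\xi\rceil$.

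Fix such a window. For large $C$, Lemma 7 applies throughout it, and $\tau_{m-1}\le5\tau$. The special record has margin at most $25\tau K/4<1$, so it updates and shifts the phase by $\frac12$. By (8), all other phase changes in the window total at most
$$\omega n+80Kn/M\le1/50$$
in absolute value. One of $\phi_{t-1}$ and $\phi_{t-1}+\frac12$ has distance at least $\frac14$ from $\mathbb Z$. So every step $m$ on one side of $t$ has $|U_{m-1}|\ge\frac15$, and thus $|u_{m-1}|\ge\tau/10$.

That side contains at least $n/(5b)$ disjoint blocks of $b=400K$ consecutive steps. At least $n/(10b)$ of them satisfy $\sum d_{m-1}\le10Kb$. Each such block has two properties.

- Some step in its second half has $d_{m-1}\le20K$. Since $\frac b2(\frac18-\frac1{1000})>20K$, both oscillators are drawn in the block.
- All its steps have $|x_{m-1}|\le700a^2Kb\tau\le\tau/100$ if $a$ is small. By (7), $y_{m-1}\le\tau/25$.

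If no oscillator updated in the block, $u$ would keep its sign there. The oscillator of opposite sign would then have margin at most $1+\tau/25-\tau/20<1$ when drawn, a contradiction. So each such block contains an oscillator update, and we can take $c_1=1/(800b)$. ∎

**Lemma 9.** *Let $\gamma\in(0,1)$. For all sufficiently small $a$ and then sufficiently large $C$, the total number $N$ of oscillator updates on $D$ satisfies $\mathbb EN\le3\gamma M$.*

*Proof.* Let $k=\lceil\gamma M\rceil$ and consider the steps $m>k$. For large $C$, Lemma 7 applies, and $\tau_{m-1}\le\tau/\gamma$.

Call step $m$ *calm* if $|x_{m-1}|\le\tau/400$. Let $B$ count the steps that are not calm, and let $V=\sum_{m>k}|r_m|$. Lemmas 6 and 7, Markov's inequality and (8) give
$$\mathbb EB=O_\gamma(a^2M),\qquad \mathbb E\big[V+|U_k|+|U_M|\big]=O_\gamma(1). \tag{9}$$

Put $\kappa=\gamma/100$. A calm step has $y_{m-1}\ge\tau/200$. So an oscillator can update at a calm step only if $|U_{m-1}|>\kappa$ and its sign is opposite to that of $U_{m-1}$. For large $C$, such an update gives
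$$|U_m|\le\max\{|U_{m-1}|-1,\ 1+\omega-\rho_m\kappa\}\le\max\{|U_{m-1}|-1,\ 1-\kappa/2\}.$$

*Few updates occur near an integer phase.* Let $N_0$ count the oscillator updates after step $k$ with $\operatorname{dist}(\phi_{m-1},\mathbb Z)\le\kappa/4$. Consider the potential $\max\{0,|U_m|-1+\kappa/2\}$. A calm step never increases it, and any other step increases it by at most $2$. A calm update counted by $N_0$ has $|U_{m-1}|\ge1-\kappa/4$, so it decreases the potential by at least $\kappa/4$. Hence
$$N_0\le B+\frac4\kappa\big(|U_k|+2B\big). \tag{10}$$

*Each turn of the phase passes an integer.* Define
$$\Phi(t)=\int_0^t\mathbf 1[\operatorname{dist}(t',\mathbb Z)\le\kappa/8]\,dt'.$$
This function is $1$-Lipschitz, and $\Phi(t)-\Phi(t')\ge\frac\kappa4(t-t'-1)$ for all real $t,t'$. For large $C$ we have $\omega\le\kappa/8$. Adding $\omega$ to $\phi_{m-1}$ can then increase $\Phi$ only if $\operatorname{dist}(\phi_{m-1},\mathbb Z)\le\kappa/4$.

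Let $N^\pm$ count the updates by $z_\pm$ after step $k$. Since $A_m^*=0$ on $D$, equation (8) gives
$$\frac\kappa4\big(\omega N^+-V-1\big)\le\Phi(\phi_M)-\Phi(\phi_k)\le\omega N_0+V.$$
With (9), (10) and $1/\omega=100n$, this yields $\mathbb EN^+=O_\gamma(a^2M+n)$. The definition of the phase gives $N^-\le2N^++V+|U_k|+|U_M|$. Therefore
$$\mathbb EN\le\gamma M+1+O_\gamma(a^2M+n),$$
which is at most $3\gamma M$ for small $a$ and large $C$. ∎

#### 5) Conclusion

Put $g=c_1\zeta\tau M/80=c_1\tau\sqrt M/800$. Choose $\gamma$ with $2\sqrt{3\gamma/\xi}\le c_1/80$, and then choose $a$ and $C$ to satisfy Lemmas 8 and 9.

On $D'$, Lemma 8 and (4) give $v_m\ge c_1\zeta\tau M/20$ for all $m\ge M/2$, with probability at least $1-\xi$. By (5), $\bar f_3\ge2g$ on this event.

On $D$, (3) gives $v_m\le\zeta\tau_m\min\{m,N\}\le\zeta\tau M\sqrt{N/m}$. By (5), $\bar f_3\le2\zeta\tau M\sqrt{N/M}$. By Lemma 9 and Markov's inequality, this is at most $g$ with probability at least $1-\xi$.

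It remains to obtain the term $\tau M/n$. Use a second pair of datasets, in which all records are zero except that the special record of $D'$ is $(0,0,1)$. The output on $D$ is zero. By Lemma 6(b), with probability at least $1-\xi$, the special record is drawn at least $M/(40n)$ times in $(M/4,M/2]$.

- If all these draws update, then $v_m\ge\tau M/(800n)$ for $m\ge M/2$.
- Otherwise $v\ge1$ just before one of them. Then (4) and (2) give $v_m\ge1/20\ge\tau M/(40n)$ for $m\ge M/2$.

So this pair works with $g=\tau M/(3200n)$. Taking the pair with the larger $g$ proves the theorem. ∎

### D. Proof of Corollary 4 (Noise of BlindAvg)

*Upper bound.* Fix two neighbors. For independent draws, $\exp(N_m-2m/n)$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta/2$, we have $N_m\le2m/n+\ln(2/\delta)$ for all $m$. In the other orders, $N_m\le m/n+1$ always holds.

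On this event, Lemma 1, (3) and (5) give $\|\bar f-\bar f'\|=O_\delta(\tau(\sqrt M+M/n))$. Averaging divides this by $w$. Condition on all users' indices and apply the Gaussian mechanism with parameters $(\varepsilon,\delta/2)$. Integrating over the indices gives $(\varepsilon,\delta)$-DP.

*Lower bound.* Give one user $D$ or $D'$ from Theorem 3, and give all other users zero records. Test whether the third released coordinate exceeds $3g/(2w)$. If the noise has standard deviation $\sigma$, Chebyshev's inequality bounds both error probabilities by $P=\xi+4w^2\sigma^2/g^2$. Privacy requires $1-P\le e^\varepsilon P+\delta$, that is, $P\ge2\xi$. Hence $\sigma\ge g\sqrt\xi/(2w)$. ∎

### E. Proof of Theorem 5 (Huber Loss)

*Upper bound.* For $\tau_j=1/(\Lambda j)$, the condition $\tau_j>4h\lambda_j$ means $j-1<1/(4\Lambda h)$. So $k_M\le\min\{M,1/(\Lambda h)\}$. Apply Lemma 1 with $N_M=E$.

*First term of the lower bound.* Compare the all-zero dataset with the one whose last record is $(\frac12,0,0)$. When drawn, this record has margin at most $1/(4\Lambda n)<1-h$, so it always updates. The outputs differ by $1/(2\Lambda n)$.

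*Second term.* Let $m_0=\lfloor\min\{M,1/(400\Lambda h)\}\rfloor$. If $m_0<24$, the second term is $O(1/(\Lambda M))$, and the first term covers it. Otherwise put
$$a=\sqrt{3\Lambda},\qquad r=\frac{1+h}{1-h}\le3,\qquad \zeta=\frac1{\sqrt{50m_0}}.$$
A group now consists of the five records
$$(0,\tfrac18,0),\quad(ra,\tfrac12,\zeta),\quad(0,-\tfrac14,0),\quad(ra,-\tfrac12,\zeta),\quad(0,\tfrac18,0),$$
followed by seven anchors $(a,0,0)$. The second and fourth records are the oscillators, and the other three are *helpers*.

Both datasets consist of a first record, $\lfloor(n-1)/12\rfloor$ groups, and zero padding. The first record is $0$ in $D$ and $(ra,-\frac14,0)$ in $D'$. Any $l$ consecutive steps draw at least $l/3-6$ anchors and at most $l/6+2$ oscillators.

Let $S_m=\Lambda mf_m$, the sum of the drawn records weighted by their coefficients. Step $1$ updates. For $m\ge1$, step $m+1$ updates if $\langle S_m,z\rangle<\Lambda m(1-h)$ and is skipped if $\langle S_m,z\rangle\ge\Lambda m(1+h)$. Put $X_m=aS_{m,1}$.

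In both runs,
$$X_m\ge\Lambda m(1-h)-19\Lambda. \tag{11}$$
To see this, let $k\le m$ be the last time with $X_k\ge\Lambda k(1-h)$. No step decreases $X$. If $k<m$, the anchors in steps $k+2,\dots,m$ update and add at least $3\Lambda((m-k-1)/3-6)$.

As long as the first record of $D'$ has been skipped at every draw after step $1$, the run on $D'$ also satisfies
$$X_m\le\Lambda m(1+h)+27\Lambda. \tag{12}$$
Here let $k\le m$ be the last time with $X_k\le\Lambda k(1+h)$. If $k<m$, step $k+1$ adds at most $ra^2\le9\Lambda$. Later anchors are skipped. Later oscillators add at most $ra^2((m-k)/6+2)\le\Lambda(1+h)(m-k)+18\Lambda$.

By (11) and $57\Lambda\le\frac1{16}$,
$$rX_m+\tfrac1{16}\ge\Lambda m(1+h). \tag{13}$$
For $m\le m_0$, (12) and $r(1+h)\le1-h+8h$ give
$$rX_m+\zeta^2m-\tfrac1{16}\le\Lambda m(1-h)+\tfrac1{50}+81\Lambda+\tfrac1{50}-\tfrac1{16}<\Lambda m(1-h). \tag{14}$$

We claim that, across the first five records of each group, the coordinate $S_{m,2}$ takes the following values.

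| | before | after 1 | after 2 | after 3 | after 4 | after 5 |
|---|---|---|---|---|---|---|
| $D$, all steps | $0$ | $\frac18$ | $\frac18$ | $-\frac18$ | $-\frac18$ | $0$ |
| $D'$, up to step $m_0$ | $-\frac14$ | $-\frac18$ | $\frac38$ | $\frac18$ | $-\frac38$ | $-\frac14$ |

This follows by induction on the steps.

- Every helper has a nonpositive inner product with $S_m$, so it updates.
- On $D$, the second coordinate contributes $+\frac1{16}$ to each oscillator's inner product. The oscillator is skipped by (13).
- On $D'$, it contributes $-\frac1{16}$, and the third coordinate contributes at most $\zeta^2m$. The oscillator updates by (14).
- At later draws of the first record of $D'$, the second coordinate contributes $+\frac1{16}$. That record is skipped by (13), which maintains (12).

Thus $S_{M,3}=0$ on $D$. On $D'$, at least $m_0/24$ oscillators update by step $m_0$, and $S_{m,3}$ never decreases afterwards. Therefore
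$$s\ge\frac{\zeta m_0}{24\Lambda M}\ge\frac{\sqrt{m_0}}{170\,\Lambda M}.\qquad∎$$
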